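\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[a4paper,total={160mm,240mm}]{geometry}
\usepackage{url,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\PG}{\mathrm{PG}}
\newcommand{\supp}{\mathrm{supp}}

\begin{document}

\title{Three-term antiGriesmer bounds\\ and maximum weight hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which increasing sequences $(\delta_1,\ldots,\delta_h)$ are the maximum subcode support weights of a linear code of length $\delta_h$ over a given field $\F_q$, the dimension being free. We prove an antiGriesmer bound relating any three of these weights, and show that it is the only obstruction when $h\le3$ or $\delta_h-\delta_{h-1}\ge q^{(h+2)^2}$. This threshold cannot be replaced by one depending on $q$ alone. For every $q$ and $h$, and with no restriction on size, some multiple of the sequence occurs if and only if the bound holds with the rounding removed. The same criterion applies to projective codes. Thus we obtain all homogeneous linear inequalities between maximum support weights; besides the known ones, $\binom h3$ further inequalities are needed. Finally, up to adding a large multiple of the weights of a simplex code, the classical inequalities between consecutive generalized Hamming weights are the only constraints on the first $h$ such weights in dimension $\binom{h+1}2$.
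\end{abstract}

\noindent\textbf{Keywords.} maximum subcode support weight; weight hierarchy; generalized antiGriesmer bound; residual code; simplex code

\medskip
\noindent\textbf{MSC 2020.} 94B05; 94B65; 51E20

\section{Introduction}\label{sec:introduction}

We fix a prime power $q$, and all codes are linear over $\F_q$. For a code $C$, the numbers $d_r(C)$ and $\delta_r(C)$ are the smallest and the largest support size of an $r$-dimensional subcode. We abbreviate ${r\brack 1}_q=(q^r-1)/(q-1)$ to $[r]$.

The sequence $(d_1,\ldots,d_k)$ of a $k$-dimensional code is its weight hierarchy in the sense of Wei \cite{Wei}. It is an old problem to decide which sequences arise. Gorla, Lorenzo Garc\'ia, Mart\'inez-Pe\~nas, and Salizzoni \cite[Theorem~3.1]{GLMS} showed that every increasing sequence of positive integers does if the field may be chosen. Over a fixed field there are restrictions, such as the inequalities of Helleseth, Kl{\o}ve, Levenshtein, and Ytrehus \cite{HKLY}, and the known answers are partial. Chen and Kl{\o}ve \cite{CK1,CK2} studied dimension four, distinguishing cases according to how the optimal subcodes are nested. Luo, Chen, and Vinck \cite{LCV} treated high dimensions under the chain condition, which requires these subcodes to form a flag.

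The maximum support weights go back to Nogin's work on anticodes \cite{Nogin}. For a full-length $[n,k]_q$ code they satisfy the generalized antiGriesmer bound
\[
n\le a_q^{(r)}(k,\delta_r),\qquad\text{where}\quad a_q^{(r)}(k,x)=x+\sum_{i=1}^{k-r}\left\lfloor\frac{x}{q^i[r]}\right\rfloor .
\]
Chen and Xie \cite{ChenXie} and Zhang, Chen, Lin, and Liu \cite{ZCLL} established the case $r=1$, and Xie, Chen, Ding, and Li \cite{XCDL} treated projective codes. Deng \cite{Deng} gave three proofs of the general statement. The first rests on the comparison
\begin{equation}\label{eq:two-term}
(q^r-q^{r-s})\delta_r\le(q^r-1)\delta_s\qquad(1\le s\le r\le k)
\end{equation}
of \cite[Proposition~3.1]{Deng}, and the second on residual codes. As for constructions, the method of Solomon and Stiffler \cite{SS} attains the generalized Griesmer bound when one large weight is prescribed; see Kurz, Landjev, and Rousseva \cite[Theorem~4]{KLR}.

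We ask whether \eqref{eq:two-term} is the whole story, and more precisely which sequences can be prescribed as a whole. We have not found this question in the literature. Let $h$ be the least index with $\delta_h=n$; this is the critical exponent of Crapo and Rota \cite{CR}. We call $(\delta_1,\ldots,\delta_h)$ the \textit{maximum weight hierarchy} of the code, and put $\delta_0=0$. Unlike the $d_r$, the $\delta_r$ are additive under direct sums. Once the dimension is left free, the problem is therefore convex, and it turns out to have an explicit answer.

We show in Theorem~\ref{thm:three-term} that every code satisfies the \textit{three-term antiGriesmer bound}
\begin{equation}\label{eq:A}
\delta_\ell-\delta_u\le a_q^{(v-u)}(\ell,\delta_v-\delta_u)\qquad(0\le u<v<\ell),
\end{equation}
and hence its linear form
\begin{equation}\label{eq:L}
\delta_\ell-\delta_v\le\frac{q^{\ell-v+u}-1}{q^\ell-1}\,(\delta_\ell-\delta_u)\qquad(0\le u<v<\ell).
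\end{equation}
The main results are the converses. An increasing sequence of positive integers has a multiple which is a maximum weight hierarchy if and only if it satisfies \eqref{eq:L}, and the code can then be taken projective (Theorem~\ref{thm:cone}). If $\delta_h-\delta_{h-1}\ge q^{(h+2)^2}$ or $h\le3$, then the sequence itself is a maximum weight hierarchy if and only if it satisfies \eqref{eq:A} (Theorem~\ref{thm:exact} and Proposition~\ref{prop:three}). No chain condition is assumed. Some hypothesis on size is necessary, and it has to depend on $h$ (Theorem~\ref{thm:obstruction}).

For $u=0$, inequality \eqref{eq:L} is \eqref{eq:two-term}. Each of the $\binom h3$ inequalities with $1\le u<v<\ell\le h$ is independent of all the others. For instance, when $q=2$ the sequence $(5,6,7)$ satisfies \eqref{eq:two-term}, but no multiple of it occurs. The sequence $(14,18,21)$ does occur, and attains \eqref{eq:L} for $(u,v,\ell)=(1,2,3)$. It shows that the first argument $\ell$ in \eqref{eq:A} cannot be lowered to $\ell-u$.

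Section~\ref{sec:preliminaries} collects notation and known facts, and Section~\ref{sec:residual} proves the bound. Section~\ref{sec:averaging} realizes \eqref{eq:L} by a code with fractional multiplicities. Section~\ref{sec:rounding} rounds this code without changing any weight in the hierarchy, and then discusses small parameters. Section~\ref{sec:complement} draws a consequence for generalized Hamming weights.

\section{Preliminaries and notation}\label{sec:preliminaries}

We mostly follow the notation of \cite{Deng}. The support of a subcode $A\le C$ is $\supp(A)$, its size is $w(A)$, and $n(C)=w(C)$. The code has \textit{full length} if no coordinate vanishes on it. Puncturing on $\supp(A)$ is denoted by $\pi_A$. The columns of a generator matrix of a full-length $[n,k]_q$ code give a multiset $\mathcal M_C$ of points in $\PG(k-1,q)$, and $n-\delta_r(C)$ is the least number of these points in a subspace of codimension $r$. The code is \textit{projective} if no point is repeated. Dimensions of subspaces are always vector space dimensions.

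For every $r\ge0$, we let $\delta_r(C)$ be the largest support size of a subcode of dimension \textit{at most} $r$. This extends the definition above, with $\delta_r(C)=n(C)$ for $r\ge\dim C$. The sequence increases strictly until it reaches $n(C)$. For any sequence $0=\delta_0<\delta_1<\cdots<\delta_h$, we write
\[
\Delta_r=\delta_r-\delta_{r-1},
\]
and we extend it by $\delta_r=\delta_h$ for $r>h$. We say that it satisfies \eqref{eq:A} or \eqref{eq:L} if it does so for all triples with $\ell\le h$.

Put $[j]=0$ for $j\le0$. For $\ell\ge1$ and $0\le r\le\ell$, define
\[
\alpha_\ell(r)=\frac{q^{\ell-r}-1}{q^\ell-1}=q^{-r}-\frac{1-q^{-r}}{q^\ell-1}.
\]
The coefficient in \eqref{eq:L} is $\alpha_\ell(v-u)$. If $r\ge1$, then $\alpha_\ell(r)$ is strictly increasing in $\ell$ and smaller than $q^{-r}$. Summing a geometric series gives, for $r\ge1$ and $x\ge0$,
\begin{equation}\label{eq:floors}
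\frac{x}{1-\alpha_\ell(r)}-\ell<a_q^{(r)}(\ell,x)\le\frac{x}{1-\alpha_\ell(r)}.
\end{equation}
The upper estimate shows that \eqref{eq:A} implies \eqref{eq:L}.

The function $a_q^{(r)}(\ell,x)$ is nondecreasing in $\ell$ and strictly increasing in $x$. Hence the generalized antiGriesmer bound \cite[Theorem~3.3]{Deng} can be stated as
\begin{equation}\label{eq:anti}
n(C)\le a_q^{(r)}(\ell,\delta_r(C))\qquad\text{whenever }\dim C\le\ell\text{ and }1\le r\le\ell;
\end{equation}
the case $\dim C\le r$ is trivial. A full-length $[n,k]_q$ code with $n=a_q^{(1)}(k,\delta_1)$ is an \textit{antiGriesmer code}.

Let $S_j$ be the simplex code of dimension $j$, so that $\delta_r(S_j)=[j]-[j-r]$. Direct sums of these codes supply the simplest hierarchies.

\begin{lemma}\label{lem:sum}
We have $\delta_r(C\oplus C')=\delta_r(C)+\delta_r(C')$ for all $r$. In particular, if $\Delta_r\ge q\Delta_{r+1}$ for $1\le r<h$, then the integer sequence $0<\delta_1<\cdots<\delta_h$ is a maximum weight hierarchy.
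\end{lemma}

\begin{proof}
Projecting a subcode to the two summands gives one inequality. For the other, let $c_1,\ldots,c_r$ and $c'_1,\ldots,c'_r$ span optimal subcodes, and take the span of the words $(c_i,c_i')$. The last statement is obtained from $\Delta_j-q\Delta_{j+1}$ copies of $S_j$ for $1\le j\le h$.
\end{proof}

\section{The residual argument}\label{sec:residual}

The proof of \cite[Theorem~5.7]{Deng} applies the antiGriesmer bound to a whole residual code. We apply it instead to the image of a second optimal subcode, which need not contain the first.

\begin{theorem}\label{thm:three-term}
The maximum support weights of every code $C$ satisfy \eqref{eq:A} and \eqref{eq:L} for all $0\le u<v<\ell$.
\end{theorem}

\begin{proof}
Choose subcodes $A$ and $B$, of dimensions at most $u$ and $\ell$, with $w(A)=\delta_u$ and $w(B)=\delta_\ell$. The code $R=\pi_A(B)$ has dimension at most $\ell$, and $n(R)\ge\delta_\ell-\delta_u$. A subcode of $R$ of dimension at most $v-u$ is the image of a subcode $B'\le B$ of the same dimension, and
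\[
\delta_u+w(\pi_A(B'))=w(A+B')\le\delta_v.
\]
Thus $\delta_{v-u}(R)\le\delta_v-\delta_u$, and \eqref{eq:anti} applied to $R$ gives \eqref{eq:A}.
\end{proof}

None of the inequalities with $u\ge1$ can be dispensed with.

\begin{proposition}\label{prop:irredundant}
Let $1\le u<v<\ell\le h$. There are integers $0<\delta_1<\cdots<\delta_h$ which violate \eqref{eq:L} for $(u,v,\ell)$ and satisfy it for every other triple.
\end{proposition}

\begin{proof}
In terms of $t_r=\delta_h-\delta_r$, the inequality for a triple $(u',v',\ell')$ reads
\begin{equation}\label{eq:Lt}
t_{v'}-t_{\ell'}\le\alpha_{\ell'}(v'-u')(t_{u'}-t_{\ell'}).
\end{equation}
Put $t_r=[\ell+u-r]$ for $u\le r<\ell$ and $t_r=0$ for $\ell\le r\le h$. Choose $t_{u-1},\ldots,t_0$ successively so large that \eqref{eq:Lt} is strict whenever $u'<u$. If $v'\ge\ell$, then \eqref{eq:Lt} is trivial. If $u'\ge u$ and $v'<\ell$, then
\[
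\frac{t_{v'}-t_{\ell'}}{t_{u'}-t_{\ell'}}=\alpha_j(v'-u'),\qquad
j=\begin{cases}\ell'-u'&\text{if }\ell'<\ell,\\ \ell+u-u'&\text{if }\ell'\ge\ell.\end{cases}
\]
Here $j\le\ell'$, with equality only when $(u',\ell')=(u,\ell)$. So all the inequalities hold, and $(u,v,\ell)$ is the only tight one with middle index $v$.

Increase $t_v$ by a small rational amount. This breaks the inequality for $(u,v,\ell)$, and can only help those in which $v$ is the first or last index. Finally, add a small multiple of the sequence belonging to $S_h$ to make the monotonicity strict, and clear denominators.
\end{proof}

\section{The averaging construction}\label{sec:averaging}

Let $0<\delta_1<\cdots<\delta_h$ be integers satisfying \eqref{eq:L}. We construct a code in which the optimal subcodes of different dimensions are linearly independent, while their supports are nested.

Put $K=\binom{h+1}2$, and write $\F_q^K=V_1\oplus\cdots\oplus V_h$, where $V_\ell$ is a block of $\ell$ coordinates. Let $V_0=0$ and $W_\ell=V_0\oplus\cdots\oplus V_\ell$. A vector $g\in\F_q^K$ has components $g_\ell\in V_\ell$. The columns of the code will come from the disjoint sets
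\[
X_i=\{g:\ g_\ell=0\text{ for }\ell<i,\ \ g_\ell\ne0\text{ for }\ell\ge i\}\qquad(1\le i\le h).
\]
Put $Y_\ell=X_1\cup\cdots\cup X_\ell$, $Y_0=\emptyset$ and $X=Y_h$. Give each $g\in X_i$ the mass $\omega(g)=\Delta_i/|X_i|$, so that $\omega(Y_\ell)=\delta_\ell$. For a subspace $U\le\F_q^K$, define
\[
\sigma(U)=X\setminus U^\perp,\qquad \omega_U=\omega(\sigma(U)).
\]
These are the support and the support weight of the subcode given by $U$. Note that $\sigma(V_\ell)=\sigma(W_\ell)=Y_\ell$. All other weights can be computed one block at a time.

\begin{lemma}\label{lem:recursion}
Let $U\le W_\ell$ with $\ell\ge1$. Put $U_0=U\cap W_{\ell-1}$ and $r=\dim U-\dim U_0$, and let $U_1\supseteq U_0$ be the projection of $U$ to $W_{\ell-1}$. Then
\[
\delta_\ell-\omega_U=\alpha_\ell(r)(\delta_\ell-\omega_{U_0})+\frac{\omega_{U_1}-\omega_{U_0}}{q^\ell-1}.
\]
\end{lemma}

\begin{proof}
The left-hand side is $\omega(Y_\ell\cap U^\perp)$. Split $Y_\ell$ into classes of $q^\ell-1$ vectors which differ only in the component $g_\ell$. The mass $\omega$ is constant on each class, and so is orthogonality to $U_0$ or to $U_1$.

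A class which is not orthogonal to $U_0$ misses $U^\perp$. On any other class, orthogonality to $U$ amounts to $r$ independent affine equations for $g_\ell$. They have $q^{\ell-r}$ solutions in $V_\ell$, and zero is one of them exactly when the class is orthogonal to $U_1$. The class therefore has $q^{\ell-r}-1$ members in $U^\perp$ if it is orthogonal to $U_1$, and one more if it is not. The classes orthogonal to $U_0$ have total mass $\delta_\ell-\omega_{U_0}$. Those among them which are not orthogonal to $U_1$ have total mass $\omega_{U_1}-\omega_{U_0}$.
\end{proof}

The inequalities \eqref{eq:L} are exactly what is needed to iterate this identity.

\begin{proposition}\label{prop:fractional}
Every subspace $U\le\F_q^K$ of dimension $v$ satisfies $\omega_U\le\delta_v$.
\end{proposition}

\begin{proof}
We use induction on the least $\ell$ with $U\le W_\ell$. If $\ell\le v$, then $\omega_U\le\delta_\ell\le\delta_v$. Otherwise $u=\dim U_0$ satisfies $u<v<\ell$, and $\omega_{U_0}\le\delta_u$ by induction. Lemma~\ref{lem:recursion} and \eqref{eq:L} give
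\[
\delta_\ell-\omega_U\ge\alpha_\ell(v-u)(\delta_\ell-\delta_u)\ge\delta_\ell-\delta_v.\qedhere
\]
\end{proof}

Repeated columns can be separated at the cost of a further scaling.

\begin{lemma}\label{lem:projective}
If $(\delta_1,\ldots,\delta_h)$ is a maximum weight hierarchy, then $(N\delta_1,\ldots,N\delta_h)$ is the maximum weight hierarchy of a projective code for every sufficiently large integer $N$.
\end{lemma}

\begin{proof}
Start with a generator matrix of a full-length $[n,k]_q$ code with the given hierarchy. Repeat each column $N$ times and append $s=\lceil3\log_qN\rceil$ independent uniformly random rows. Two given columns are proportional with probability at most $q^{-s}$, so the new code is projective with probability tending to $1$.

Let $U\le\F_q^{k+s}$ have dimension $v<h$, and let $U_0=U\cap(\F_q^k\oplus0)$ have dimension $u$. If $u=v$, then the subcode given by $U$ has support weight at most $N\delta_v$. Suppose that $u<v$. At least $N(n-\delta_u)$ columns are orthogonal to $U_0$, and each of them is orthogonal to $U$ independently with probability $q^{u-v}$. By Theorem~\ref{thm:three-term},
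\[
n-\delta_v\le\alpha_h(v-u)(n-\delta_u)<q^{u-v}(n-\delta_u).
\]
By Hoeffding's inequality \cite{Hoeffding}, the probability that fewer than $N(n-\delta_v)$ columns are orthogonal to $U$ is exponentially small in $N$, uniformly in $U$. The number of subspaces $U$ is polynomial in $N$. So with probability tending to $1$, the $v$-th maximum support weight is at most $N\delta_v$ for all $v<h$. The first $k$ rows supply subcodes attaining $N\delta_v$ for all $v\le h$.
\end{proof}

We can now answer the question up to scaling.

\begin{theorem}\label{thm:cone}
For integers $0<\delta_1<\cdots<\delta_h$, the following are equivalent.
\begin{enumerate}
\item The sequence satisfies \eqref{eq:L}.
\item Some multiple of it is the maximum weight hierarchy of a code.
\item Some multiple of it is the maximum weight hierarchy of a projective code.
\end{enumerate}
Consequently, the closed convex cone spanned by the maximum weight hierarchies with $h$ terms is defined by \eqref{eq:L} and $0\le\delta_1\le\cdots\le\delta_h$.
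\end{theorem}

\begin{proof}
Assume (1), and choose $N$ so that $N\omega$ is integral. Take $N\omega(g)$ columns equal to $g$ for each $g\in X$. The code has length $N\delta_h$. By Proposition~\ref{prop:fractional}, its $v$-th maximum support weight is at most $N\delta_v$, and $V_v$ attains this value. This proves (2). Lemma~\ref{lem:projective} shows that (2) implies (3), and Theorem~\ref{thm:three-term} shows that (3) implies (1).

The cone defined by the stated inequalities contains the $h$ independent vectors given by $S_1,\ldots,S_h$. Hence its rational interior points are dense in it. These points are positive and strictly increasing, so the last statement follows.
\end{proof}

\section{The rounding argument and exact hierarchies}\label{sec:rounding}

We keep the notation of Section~\ref{sec:averaging}. Rounding $\omega$ changes each support weight by a bounded amount, so it matters only for subspaces that are almost optimal. We shall see that such a subspace involves essentially at most two blocks. This allows the blocks to be rounded independently.

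\subsection{Large weights}

For the triple $(i-1,i,i+1)$, inequality \eqref{eq:L} gives $\Delta_{i+1}<(\Delta_i+\Delta_{i+1})/q$. Thus $\Delta_1>\cdots>\Delta_h$, and every vector of $X$ has mass at least
\[
\eta=\Delta_hq^{-K}.
\]

\begin{lemma}\label{lem:gap}
Let $U\le\F_q^K$ have dimension $v$, where $1\le v<h$. At least one of the following holds.
\begin{enumerate}
\item $\sigma(U)\subseteq Y_v$.
\item $\sigma(U)=Y_u\cup\sigma(A)$, where $0\le u<v<\ell\le h$ and $A\le V_\ell$ has dimension $v-u$.
\item $\omega_U\le\delta_v-\eta q^{-h}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell$ be least with $U\le W_\ell$. If $\ell\le v$, then (1) holds. Assume that $\ell>v$, define $U_0,U_1,r$ as in Lemma~\ref{lem:recursion}, and put $u=\dim U_0=v-r$. Then $1\le r<\ell$. Let $\ell'<\ell$ be least with $U_0\le W_{\ell'}$.

Suppose first that $\ell'\le u$, so that $\sigma(U_0)\subseteq Y_u$. Lemma~\ref{lem:recursion} and \eqref{eq:L} give
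\[
\delta_v-\omega_U\ge\alpha_\ell(r)(\delta_u-\omega_{U_0})+\frac{\omega_{U_1}-\omega_{U_0}}{q^\ell-1}.
\]
Both differences on the right are masses of subsets of $X$, and both have coefficient greater than $q^{-h}$. Hence (3) holds unless $\sigma(U_0)=\sigma(U_1)=Y_u$. In that case a vector of $X\setminus Y_u$ is orthogonal to $U$ exactly when it is orthogonal to the projection $A$ of $U$ to $V_\ell$. This gives (2).

Now suppose that $\ell'>u$. Put $u'=\dim(U_0\cap W_{\ell'-1})$ and $r'=u-u'$, so that $1\le r'<\ell'$. For $j\in\{-1,0,1\}$, define
\[
f(j)=\alpha_\ell(r-j)\Bigl(\delta_\ell-\delta_{\ell'}+\alpha_{\ell'}(r'+j)(\delta_{\ell'}-\delta_{u'})\Bigr).
\]
Applying Lemma~\ref{lem:recursion} to $U$ and to $U_0$, and Proposition~\ref{prop:fractional} to $U_0\cap W_{\ell'-1}$, we obtain $\delta_\ell-\omega_U\ge f(0)$.

Choose $A'\le V_{\ell'}$ of dimension $r'+j$ and $A\le V_\ell$ of dimension $r-j$. The subspace $T=V_{u'}\oplus A'\oplus A$ has dimension $v$. Two applications of Lemma~\ref{lem:recursion}, in which the last term vanishes, give $f(j)=\delta_\ell-\omega_T$. By Proposition~\ref{prop:fractional}, it follows that $f(\pm1)\ge\delta_\ell-\delta_v$.

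Expanding the product shows that $f(j)=c_0+c_1q^j-c_2q^{-j}$, where $c_0,c_1,c_2$ do not depend on $j$ and
\[
c_2=\frac{q^{\ell'-r'}(\delta_{\ell'}-\delta_{u'})}{(q^\ell-1)(q^{\ell'}-1)}\ge\Delta_hq^{1-\ell-\ell'}\ge\eta q^{1-h}.
\]
Therefore
\[
\delta_\ell-\omega_U\ge f(0)=\frac{f(1)+qf(-1)}{q+1}+\frac{(q-1)^2}{q}\,c_2\ge\delta_\ell-\delta_v+\eta q^{-h},
\]
which is (3).
\end{proof}

To control case (2), we use sums of subspaces in the manner of Solomon and Stiffler \cite{SS}; compare \cite[Section~3]{KLR}. We need one multiset of each size that is optimal in all codimensions at once.

\begin{lemma}\label{lem:canonical}
For all $\ell\ge1$ and $N\ge0$, there is a multiset $\mathcal G_{\ell,N}$ of $N$ points in $\PG(\ell-1,q)$ with the following properties.
\begin{enumerate}
\item Every point $P$ satisfies $0\le\mathcal G_{\ell,N}(P)-\lfloor N/[\ell]\rfloor\le[\ell]-1$.
\item If $1\le r<\ell$ and $x\ge0$ is an integer with $N\le a_q^{(r)}(\ell,x)$, then at most $x$ points of $\mathcal G_{\ell,N}$ lie outside any given subspace of codimension $r$.
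\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $N>0$. Write $N=\sum_{j=1}^\ell c_j[j]$ greedily, starting from $j=\ell$. Then $\sum_{i\le j}c_i[i]\le[j+1]-1=q[j]$ for $j<\ell$. In particular, for $j<\ell$, either $c_j\le q-1$, or $c_j=q$ and all earlier coefficients vanish. Let $\mathcal G_{\ell,N}$ be a sum of $c_j$ subspaces of dimension $j$, for $1\le j\le\ell$. Property (1) is clear.

Put $y_j=\sum_{i\le j}c_i([i]-[i-r])$. At most $y_\ell$ points lie outside a subspace of codimension $r$. We have $y_r\le q[r]$ and $[j]-[j-r]=q^{j-r}[r]$ for $j\ge r$. The alternative above gives, by induction, $y_j\le q^{j+1-r}[r]$ for $r\le j<\ell$. Using this with $j=r+i-1$, we get
\[
\left\lfloor\frac{y_\ell-1}{q^i[r]}\right\rfloor\le\sum_{j\ge r+i}c_jq^{j-r-i}\qquad(1\le i\le\ell-r).
\]
Summing over $i$ yields $a_q^{(r)}(\ell,y_\ell-1)\le y_\ell-1+\sum_jc_j[j-r]=N-1$. Hence $x\ge y_\ell$.
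\end{proof}

The two lemmas together give the exact characterization.

\begin{theorem}\label{thm:exact}
Let $0<\delta_1<\cdots<\delta_h$ be integers with $\delta_h-\delta_{h-1}\ge q^{(h+2)^2}$. This sequence is a maximum weight hierarchy if and only if it satisfies \eqref{eq:A}. In that case it is realized by a full-length code of dimension $\binom{h+1}2$.
\end{theorem}

\begin{proof}
Necessity is Theorem~\ref{thm:three-term}. Assume \eqref{eq:A}, so that \eqref{eq:L} holds as well. Put $\Theta=q^{K+1}$. Then $|X_i|<\Theta$ and $[h]^2<q^{2h}\le\Theta$. Define
\[
b_i=\left\lfloor\frac{\Delta_i-\Theta}{|X_i|}\right\rfloor,\qquad e_i=\Delta_i-b_i|X_i|.
\]
We have $b_i\ge1$ and $\Theta\le e_i<2\Theta$. For $i\le\ell\le h$, consider the function
\[
\mathcal N_{i,\ell}=\mathcal G_{\ell,\,\delta_\ell-\delta_{i-1}}-\mathcal G_{\ell,\,\delta_\ell-\delta_i}-\frac{b_i|X_i|}{[\ell]}
\]
on the points of $\PG(V_\ell)$. It is integral, because $q^\ell-1$ divides $|X_i|$, and its values sum to $e_i$. By Lemma~\ref{lem:canonical}(1), each value is at least $e_i/[\ell]-[\ell]>0$. Thus $\mathcal N_{i,\ell}$ is a multiset of $e_i$ points, and we list representatives of them in any order.

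For each $i$, take as columns $b_i$ copies of every vector in $X_i$, together with $e_i$ further vectors of $X_i$. For $\ell\ge i$, the $\ell$-th component of the $j$-th further vector is the $j$-th entry in the list of $\mathcal N_{i,\ell}$. Let $C$ be the resulting code. The set $X$ spans $\F_q^K$, by descending induction on the blocks, so $C$ has dimension $K$. The construction has three properties.
\begin{enumerate}
\item[(a)] Exactly $\delta_\ell$ columns lie in $Y_\ell$.
\item[(b)] For $0\le u<\ell\le h$, the $\ell$-th components of the columns in $Y_\ell\setminus Y_u$ form the multiset $\mathcal G_{\ell,\,\delta_\ell-\delta_u}$. Indeed, $X_i$ contributes $\mathcal G_{\ell,\,\delta_\ell-\delta_{i-1}}-\mathcal G_{\ell,\,\delta_\ell-\delta_i}$, and the sum over $u<i\le\ell$ telescopes.
\item[(c)] Any set $Z\subseteq X$ contains at most $\omega(Z)+\sum_ie_i<\omega(Z)+2h\Theta$ columns.
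\end{enumerate}

By (a), the code has length $\delta_h$, and $V_v$ gives a subcode of support weight $\delta_v$. It remains to show that $\sigma(U)$ contains at most $\delta_v$ columns whenever $\dim U=v$ and $1\le v<h$. We go through the cases of Lemma~\ref{lem:gap}.

In case (1), this follows from (a). In case (2), the set $Y_u$ contains $\delta_u$ columns, and $\sigma(A)\subseteq Y_\ell$. By (b), Lemma~\ref{lem:canonical}(2) and \eqref{eq:A}, at most $\delta_v-\delta_u$ columns of $Y_\ell\setminus Y_u$ lie outside $A^\perp$. In case (3), it follows from (c), because $(h+2)^2\ge2K+2h+1$ and hence
\[
\eta q^{-h}=\Delta_hq^{-K-h}\ge q^{K+h+1}\ge2h\Theta.\qedhere
\]
\end{proof}

\subsection{Hierarchies with at most three terms}

For short sequences, a direct construction removes the hypothesis on size.

\begin{proposition}\label{prop:three}
For $h\le3$, an integer sequence $0<\delta_1<\cdots<\delta_h$ is a maximum weight hierarchy if and only if it satisfies \eqref{eq:A}.
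\end{proposition}

\begin{proof}
Assume \eqref{eq:A}. The triple $(0,1,2)$ gives $\Delta_1\ge q\Delta_2$ when $h\ge2$. By Lemma~\ref{lem:sum}, we may therefore suppose that $h=3$ and $y=q\Delta_3-\Delta_2>0$. The triples $(0,2,3)$ and $(1,2,3)$ give
\[
z=\delta_3-[3]\Delta_3\ge0,\qquad m=\lceil y/q\rceil=\Delta_3-\lfloor\Delta_2/q\rfloor\le\lfloor\Delta_2/q^2\rfloor.
\]
Thus $\Delta_3=m+\lfloor\Delta_2/q\rfloor\ge(q+1)m$. The vector $(z,y,\Delta_3)$ determines the sequence and is additive under direct sums. It equals $(1,0,0)$ for $S_1$ and $(0,0,1)$ for $S_3$. Since $y$ is a sum of $m$ integers between $1$ and $q$, it suffices to realize $(0,j,q+1)$ for $1\le j\le q$.

In $\PG(3,q)$, choose a plane $H$, a line $L\subset H$, and a point $P\notin H$. Obtain a set $T$ from $H$ by replacing $j+1$ points $Q\in L$, each by a third point of the line $PQ$. Every plane contains at least $q-j$ points of $T$. A plane through $L$ other than $H$ and $\langle L,P\rangle$ contains exactly $q-j$.

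Add $T$ to the set of all points other than $P$. The resulting multiset has size $(q+1)[3]$ and misses $P$. Every line contains at least $q+1$ of its points, with equality for the lines through $P$. The planes through $P$ contain $[3]+q$ points, and the minimum over the other planes is $[3]+q-j$. So its code has $\Delta_3=q+1$ and $\Delta_2=q(q+1)-j$, as required.
\end{proof}

For $q=j=2$, this construction gives the hierarchy $(14,18,21)$ mentioned in the introduction.

\subsection{A divisibility obstruction}

For long sequences, \eqref{eq:A} alone is not sufficient. We use the following result of Deng \cite[Corollary~4.6]{Deng}, which is derived from a theorem of Deng, Huang, and Xiang \cite{DHX}. If $q=p^f$ with $p$ prime, and $p^e$ divides the maximum weight of an antiGriesmer code, then $\lceil p^{e-(f-1)(q-2)}\rceil$ divides all its weights. In particular, if $q^e$ divides the maximum weight and $e\ge q-2$, then $q^{e-q+2}$ divides all weights. The sharper divisor now available from \cite{DZ} is not needed.

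\begin{theorem}\label{thm:obstruction}
Let $\lambda\ge1$ be an integer. For every sufficiently large $h$, there are integers $0<\delta_1<\cdots<\delta_h$ with $\delta_h-\delta_{h-1}=\lambda(q+1)$ which satisfy \eqref{eq:A} and are not a maximum weight hierarchy.
\end{theorem}

\begin{proof}
Put $m=\lambda q+1$, and let $h>(\lambda+m)q^{m+q-1}$. Define $n=\lambda(q+1)[h]$ and
\[
t_r=\lambda[h+1-r]+\sum_{j=1}^m[h-j-r]\qquad(0\le r<h).
\]
Let $\delta_r=n-t_r$ for $1\le r<h$, and let $\delta_h=n$. Then $\Delta_h=\lambda(q+1)$. For $s\ge1$ we have $[s+1]=q[s]+1$ and $\sum_{i<s}[i]\le[s]-1$. Therefore
\begin{equation}\label{eq:t-bound}
t_r\le\lambda(q+1)[h-r]\qquad(0\le r<h).
\end{equation}

We first verify \eqref{eq:A}. Take the direct sum of $\lambda$ copies of $S_{h+1}$, the codes $S_{h-1},\ldots,S_{h-m}$, and $n-t_0\ge0$ copies of $S_1$. Its maximum support weights agree with $\delta_r$ for $r<h$, so Theorem~\ref{thm:three-term} covers the triples with $\ell<h$. For $(0,v,h)$, apply \eqref{eq:anti} to the $\lambda(q+1)$-fold repetition of $S_h$ and use \eqref{eq:t-bound}. For $(u,v,h)$ with $u\ge1$, form in $\PG(h-1,q)$ a sum of $\lambda$ subspaces of dimension $h+1-u$ and one subspace of each positive dimension $h-j-u$, $1\le j\le m$. It has $t_u$ points, and at least $t_v$ of them lie in each subspace of codimension $v-u$. Again \eqref{eq:anti} gives the required inequality.

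Suppose now that a full-length code $C$ has this hierarchy, and let $B\le C$ be an $h$-dimensional subcode with full support. Every point of $\PG(h-1,q)$ has multiplicity at least $n-\delta_{h-1}=\lambda(q+1)$ in $\mathcal M_B$. Since $n=\lambda(q+1)[h]$, all multiplicities equal $\lambda(q+1)$.

Let $c\in C$ have weight $\delta_1$, and put $R=\pi_{\langle c\rangle}(B)$. This code has full length $t_1$, and its weights are at most
\[
\delta=\delta_2-\delta_1=\lambda q^{h-1}+\sum_{j=1}^mq^{h-j-2}.
\]
We have $a_q^{(1)}(h,\delta)=t_1>a_q^{(1)}(h-1,\delta)$. By \eqref{eq:anti}, $R$ is an antiGriesmer code of dimension $h$ and maximum weight $\delta$. As $q^{h-m-2}$ divides $\delta$, all weights of $R$ are divisible by $q^{h-m-q}$.

Let $G$ be a generator matrix of $R$. Since $q\delta-(q-1)t_1=\lambda+m$, we have
\[
\sum_{x\in\F_q^h}\bigl(\delta-\mathrm{wt}(xG)\bigr)=q^h\delta-(q-1)q^{h-1}t_1=(\lambda+m)q^{h-1}.
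\]
Each term is a nonnegative multiple of $q^{h-m-q}$, so fewer than $h$ terms are nonzero. Hence some vector $g\ne0$ is orthogonal to every $x$ with $\mathrm{wt}(xG)\ne\delta$. Put $\mu=\mathcal M_R(\langle g\rangle)$. We average the weights over the $x$ with $x\cdot g=1$, as Zhang and Liang do in the proof of \cite[Theorem~3]{ZL}. All these weights equal $\delta$, so
\[
\delta=\mu+\frac{q-1}{q}(t_1-\mu).
\]
Thus $\mu=\lambda+m=\lambda(q+1)+1$. This is impossible, because $R$ is obtained from $B$ by deleting columns.
\end{proof}

\section{The complement argument}\label{sec:complement}

Let $C$ be a full-length $[n,k]_q$ code, and let $\nu$ exceed every multiplicity in $\mathcal M_C$. By \cite[Theorem~4.1]{Deng}, its complement $C^{[\nu]}$ in the $\nu$-fold repeated simplex code has dimension $k$ and satisfies
\begin{equation}\label{eq:complement}
d_r(C^{[\nu]})=\nu q^{k-r}[r]-\delta_r(C).
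\end{equation}
This turns Theorem~\ref{thm:exact} into a converse to the inequalities $(q^r-q)d_r\ge(q^r-1)d_{r-1}$ of \cite[Theorem~1]{HKLY}.

\begin{corollary}\label{cor:ghw}
For integers $x_1,\ldots,x_h$, the following are equivalent.
\begin{enumerate}
\item $(q^r-q)x_r\ge(q^r-1)x_{r-1}$ for $2\le r\le h$.
\item For every sufficiently large integer $\lambda$, some code of dimension $\binom{h+1}2$ has $d_r=x_r+\lambda q^{h-r}[r]$ for $1\le r\le h$.
\end{enumerate}
\end{corollary}

\begin{proof}
The sequence $q^{h-r}[r]$ satisfies the inequalities in (1) with equality. Hence (2) implies (1) by \cite[Theorem~1]{HKLY}.

Assume (1), and put $\delta_r=\mu q^{h-r}[r]-x_r$ for a large integer $\mu$. This sequence is positive and increasing, $\Delta_h$ tends to infinity with $\mu$, and $\delta_r\le\lfloor(q^r-1)\delta_{r-1}/(q^r-q)\rfloor$. By \cite[Lemma~3.2]{Deng},
\[
a_q^{(r)}\left(\ell,\left\lfloor\frac{(q^r-1)x}{q^r-q}\right\rfloor\right)=a_q^{(r-1)}(\ell,x)\qquad(2\le r\le\ell).
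\]
It follows that $\delta_\ell=a_q^{(\ell)}(\ell,\delta_\ell)\le\cdots\le a_q^{(1)}(\ell,\delta_1)$, which is \eqref{eq:A} for $u=0$. For $u\ge1$, \eqref{eq:floors} shows that the two sides of \eqref{eq:A} are
\[
\mu q^{h-\ell}[\ell-u]+O(1)\qquad\text{and}\qquad\mu q^{h-\ell-u}[\ell]+O(1).
\]
Since $q^u[\ell-u]<[\ell]$, the inequality holds for large $\mu$.

Theorem~\ref{thm:exact} now gives a code of dimension $K=\binom{h+1}2$ with this hierarchy. By \eqref{eq:complement}, its complements give (2) for $\lambda=\nu q^{K-h}-\mu$ and all large $\nu$. Letting $\mu$ run through $q^{K-h}$ consecutive large values covers all large $\lambda$.
\end{proof}

\begin{remark}
Extra dimensions are needed in Corollary~\ref{cor:ghw}. A code of dimension three satisfies $d_3-d_1\le(q+1)(d_3-d_2)$, because a line has $q+1$ points. This excludes $(x_1,x_2,x_3)=(-1,0,0)$, although that sequence satisfies (1). Our results do not settle the problem in an arbitrary prescribed dimension. They also leave open the exact list of hierarchies with $h\ge4$ below the threshold of Theorem~\ref{thm:exact}, and the true growth of that threshold, which by Theorem~\ref{thm:obstruction} tends to infinity with $h$.
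\end{remark}

\end{document}
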